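\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ai}{\operatorname{Ai}}

\begin{document}

\title{A Markovian Gau\ss\ Inequality for the Combination of Symmetric Observations in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a single observation with a unimodal error, Gau\ss\ (1823) bounded the probability of a large deviation by means of the second moment, and Klaassen (2023) did so by means of the first absolute moment.
We ask what can be guaranteed with $n$ observations.
Let the errors be independent random vectors in $\R^d$, symmetric about the origin, with first absolute moment at most $m$ in every direction and expected length at most $M$.
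For every $\varepsilon>0$ we construct an estimator of the center whose error exceeds $((1+\varepsilon)c_1mt+CM)/\sqrt n$ with probability at most $e^{-t^2/2}$, for all $1\le t\le\sqrt n/C$.
Here $C$ depends on $\varepsilon$ only, and the estimator does not use $m$, $M$, or $t$.
The constant $c_1=1.263\ldots$ is determined by the Airy function and cannot be lowered, even for symmetric unimodal errors on the line.
The same holds for absolute moments of any order $r>0$, with a sharp constant $c_r$, and $c_2=1$.
\end{abstract}

\section{Introduction}\label{introduction}

In Section 6 of his {\em Theoria Combinationis Observationum} of 1823, Gau\ss\ \cite{Gaus} decided to measure errors by their mean square, whereas Laplace had used their mean absolute value.
A few pages later he showed that a unimodal random variable $X$ with mode $\nu$ satisfies
\begin{equation}\label{Gauss}
P(|X-\nu|\ge v)\le \frac49\,\frac{E((X-\nu)^2)}{v^2},\quad v>0.
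\end{equation}
The counterpart for Laplace's measure is the Markovian Gau\ss\ inequality
\begin{equation}\label{MG}
P(|X-\nu|\ge v)\le \frac{E|X-\nu|}{2v},\quad v>0,
\end{equation}
for which we refer to Klaassen \cite{Klaa}.
Both remain sharp for symmetric unimodal distributions.
For this class they have been extended to arbitrary intervals by Semenikhin \cite{Seme} and Klaassen \cite{Klaa}, respectively; see also \cite{Ion}.

These inequalities concern one observation, but the subject of Gau\ss's memoir is how to combine many.
Under a first moment condition, averaging is of little use.
Indeed, let $v>1$, and let $n$ independent errors be uniform on $(-2nv,2nv)$ with probability $1/(nv)$ and zero otherwise.
They are symmetric and unimodal with first absolute moment 1.
Yet for every $n$ their average lies outside $(-v,v)$ with probability at least $(1-1/v)/(2v)$, which for large $v$ is nearly the bound (\ref{MG}) for a single observation.

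We shall show that a suitable nonlinear combination has normal tails, in any dimension, and we shall determine the best constant in these tails.
Let $X_i=\nu+Y_i$, $i=1,\dots,n$, where the errors $Y_i\in\R^d$ are independent and {\em symmetric}, i.e., $-Y_i$ has the same distribution as $Y_i$.
Assume $E|\ip{\theta}{Y_i}|\le m$ for all unit vectors $\theta$, and $E\|Y_i\|\le M$.
Our main result provides, for every $\varepsilon>0$, a constant $C=C(\varepsilon)$ and an estimator $T$ with
\begin{equation}\label{intro}
P\left(\sqrt n\,\|T-\nu\|>(1+\varepsilon)\,c_1\,m\,t+CM\right)\le e^{-t^2/2},\quad 1\le t\le \sqrt n/C.
\end{equation}
Here
\begin{equation}\label{c1}
c_1=\sqrt{\frac{27}{16\lambda_1^3}}=1.263\ldots,
\end{equation}
where $-\lambda_1=-1.01879\ldots$ is the largest zero of the derivative of the Airy function $\Ai$.
No smaller constant is possible, even for symmetric unimodal errors on the line.
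For identically distributed normal errors the sample mean satisfies such an inequality with the threshold $\sqrt{\pi/2}\,mt+M$, and $\sqrt{\pi/2}=1.253\ldots$.
So the step from normal errors to all symmetric errors with a first moment raises the coefficient of $t$ by less than one percent.
We prove (\ref{intro}) for absolute moments of every order $r>0$.

The least informative distribution behind $c_1$ belongs to Huber's asymptotic minimax theory \cite{Hub1}; for Fisher information under absolute moment constraints see Ernst \cite{Erns}.
Finite sample bounds with normal tails have mainly been studied for the mean of a distribution with finite variance, without symmetry.
On the line the sharp constant is due to Catoni \cite{Cato} for known variance, and to Lee and Valiant \cite{LV1} for unknown variance.
Van Parys and Zwart \cite{Pary} determine optimal exponents for superlinear moment functions, which excludes the first moment.
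Devroye, Lerasle, Lugosi, and Oliveira \cite{Devr} show that without symmetry the rate $1/\sqrt n$ is lost for $r<2$, and that for unknown variance the estimator must in general depend on the confidence level.
For symmetric distributions on the line with finite variance, Gupta, Lee, and Price \cite{GLP} attain a smoothed Fisher information bound.

In $\R^d$ the basic result is that of Lugosi and Mendelson \cite{Lugo}, which has the form (\ref{intro}) with second moments and with constants that are not sharp.
Lee and Valiant \cite{LV2} obtain the sharp coefficient of $M$ when the term with $M$ is dominant.
For the coefficient of $t$ there is a geometric obstacle.
If one intersects optimal confidence intervals for all projections and takes the center of the circumscribed ball, one loses Jung's factor $\sqrt{2d/(d+1)}$.
Gupta, Hopkins, and Price \cite{GHP} reduce this loss but do not remove it.
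Novikov, Steurer, and Tiegel \cite{Novi} dispense with moments for certain symmetric models, including product and elliptical distributions, without sharp constants.

For symmetric errors, our inequality improves on these multivariate results in three respects at once.
Any positive moment suffices, the coefficient of $t$ is sharp uniformly in the dimension, and one estimator serves all scales and all $t$ in the stated range.
We do not determine the best value of $C$, and we do not give a fast algorithm for the estimator.

In Section \ref{line} we introduce the constants $c_r$, prove an explicit inequality on the line, and give the lower bound.
The inequality in arbitrary dimension is presented in Section \ref{general}.

\section{Gau\ss's inequality for $n$ observations}\label{line}

For $r>0$ let $\lambda_r$ be the minimum of $\int(u'^2+|x|^ru^2)\,dx$ under $\int u^2\,dx=1$.
It is classical that this minimum is attained by a positive, even, twice continuously differentiable function $u$, and that $u''=(|x|^r-\lambda_r)u$; see Chapter 2 of \cite{Bere}.
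We put
\begin{equation}\label{cr}
k=\sqrt{\frac{r+2}{4r\lambda_r}},\qquad c_r=\left(2rk^{r+2}\right)^{1/r},\qquad
V(x)=1+\frac2r\left(1-|c_rx|^r\right).
\end{equation}
For $r=2$ the function $u$ is proportional to $e^{-x^2/2}$, so $\lambda_2=1$ and $c_2=1$.
For $r=1$ it is proportional to $\Ai(|x|-\lambda_1)$, and (\ref{cr}) reduces to (\ref{c1}).
The following facts are not new, cf. \cite{Hub1} and \cite{Erns}, but we need them in this normalization.

\begin{theorem}[Least informative distribution]\label{th:least}
The function $\varphi(x)=\sqrt k\,u(kx)$ is nonincreasing on $[0,\infty)$ and satisfies
\begin{equation}\label{normal}
\int\varphi^2\,dx=4\int\varphi'^2\,dx=\int|c_rx|^r\varphi^2\,dx=1.
\end{equation}
The odd function $\psi_r=-2\varphi'/\varphi$ satisfies
\begin{equation}\label{Riccati}
2\psi_r'(x)-\psi_r^2(x)=V(x),\quad x\in\R.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:least}]
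The function $u$ has $u'(0)=0$, is concave on $[0,\lambda_r^{1/r}]$, and is convex and square integrable beyond this interval.
Hence it is nonincreasing on $[0,\infty)$.
Since $u$ is optimal among its dilations $\sqrt a\,u(ax)$, we have $2\int u'^2=r\int|x|^ru^2$.
The two integrals add up to $\lambda_r$, so they equal $1/(4k^2)$ and $1/(2rk^2)$, respectively.
This gives (\ref{normal}).
Finally, $2\psi_r'-\psi_r^2=-4\varphi''/\varphi=4k^2(\lambda_r-|kx|^r)=V$.
\end{proof}

On the line, (\ref{Riccati}) leads to a fully explicit inequality.
The estimator is defined by a monotone estimating equation and is analyzed by an exponential bound, in the manner of \cite{Cato}.

\begin{theorem}[Markov-Gau\ss\ inequality for $n$ observations]\label{th:line}
Let $X_1,\dots,X_n$ be independent real random variables, symmetric about $\nu$, with $E|X_i-\nu|\le1$.
For $v>0$ the equation
\begin{equation}\label{estimating}
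\sum_{i=1}^n\operatorname{arsinh}\left(\frac v{c_1}\,\psi_1\left(\frac{X_i-T_v}{c_1}\right)\right)=0
\end{equation}
has a unique solution $T_v$, and
\begin{equation}\label{explicit}
P(|T_v-\nu|\ge v)\le2\exp\left(-\frac{nv^2(1-v-v^2)}{2c_1^2}\right).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:line}]
Write $\psi=\psi_1$ and $c=c_1$.
On $(0,\infty)$ we have $\psi\ge0$ and $2\psi'=\psi^2+3-2cx$, and hence $\psi'''=\psi'^2+\psi\psi''$.
If $\psi''$ were positive at some point, it would be nondecreasing from there on, and $\psi$ would grow at least quadratically.
Then $2\psi'\ge\psi^2/2$, i.e., $(1/\psi)'\le-1/4$, would hold for all large $x$, which is impossible.
So $\psi$ is concave and nonnegative on $[0,\infty)$, and therefore nondecreasing.
It is unbounded in view of $\psi^2\ge2cx-3$.
We conclude that
\[
0<\psi'\le\psi'(0)=\tfrac32,\qquad (\psi^2)''=2\psi'^2+2\psi\psi''\le\tfrac92 .
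\]
In particular, (\ref{estimating}) has exactly one solution.

Put $w=v/c$ and $L(x)=\operatorname{arsinh}(w\psi(x))$.
We use $e^{\operatorname{arsinh}z}\le1+z+z^2/2$, then the error bound of the trapezoidal rule for $\psi^2$, and then (\ref{Riccati}), to obtain
\begin{align*}
\frac{e^{L(x-w)}+e^{L(-x-w)}}2
&\le1-\frac w2\left(\psi(x+w)-\psi(x-w)\right)+\frac{w^2}4\left(\psi^2(x-w)+\psi^2(x+w)\right)\\
&\le1-\frac{w^2}2\left(\frac1{2w}\int_{x-w}^{x+w}(2\psi'-\psi^2)\,dy-\frac32w^2\right)\\
&\le1-\frac{w^2}2\left(3-2c|x|-cw-\frac32w^2\right).
\end{align*}
Substitute $x=Z_i=(X_i-\nu)/c$ and take expectations.
By symmetry and $c^2>3/2$ this yields
$Ee^{L(Z_i-w)}\le\exp(-w^2(1-v-v^2)/2)$.
Now $T_v\ge\nu+v$ is equivalent to $\sum_iL(Z_i-w)\ge0$, so Markov's inequality and independence bound its probability by half the right hand side of (\ref{explicit}).
The event $T_v\le\nu-v$ has the same probability.
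\end{proof}

For small $v$ the exponent in (\ref{explicit}) is asymptotically optimal, as the next result shows.

\begin{theorem}[Lower bound]\label{th:lower}
Let $r,m>0$ and $X_i=\nu+c_rmZ_i$, where $Z_1,\dots,Z_n$ are independent with density $\varphi^2$.
These errors are symmetric and unimodal with $E|X_i-\nu|^r=m^r$.
For every estimator $T$ and $0<t\le\sqrt n$ there is a value of $\nu$ with
\begin{equation}\label{lower}
P\left(\sqrt n\,|T-\nu|\ge c_rmt\right)\ge\frac12\left(1-\frac{t^2}{2n}\right)^ne^{-\sqrt2\,t}.
\end{equation}
\end{theorem}

\begin{remark}
The bound is valid in $\R^d$ as well, since $\nu$ and the errors may be placed on a coordinate axis.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We use the two-point method.
By scaling we may assume $c_rm=1$.
Put $v=t/\sqrt n$ and $\varphi_\pm(x)=\varphi(x\mp v)$.
From (\ref{normal}) we get
\[
\int(\varphi_+-\varphi_-)^2\le4v^2\int\varphi'^2=v^2,\qquad
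\rho=\int\varphi_+\varphi_-\ge1-\frac{v^2}2\ge\frac12 .
\]
Let $W_1,\dots,W_n$ be independent with the even density $\varphi_+\varphi_-/\rho$, and let $\ell$ be the odd function $\log(\varphi_+/\varphi_-)$.
The inequality $ab\log^2(a/b)\le(a-b)^2$ gives $E\ell^2(W_i)\le2v^2$, and $E\ell(W_i)=0$.
Every real number is at distance at least $v$ from $v$ or from $-v$.
Therefore the probabilities in (\ref{lower}) for $\nu=v$ and $\nu=-v$ add up to at least
\[
\int\min\Big\{\prod_i\varphi_+^2(x_i),\ \prod_i\varphi_-^2(x_i)\Big\}\,dx
=\rho^nE\exp\Big(-\Big|\sum_i\ell(W_i)\Big|\Big)\ge\rho^ne^{-\sqrt{2n}\,v},
\]
by Jensen's inequality.
\end{proof}

\section{Gau\ss's inequality for $n$ observations generalized}\label{general}

The estimator of Theorem \ref{th:line} needs the scale of the errors and the deviation $v$, and it is confined to the line.
We now remove these three restrictions.
The Euclidean norm is denoted by $\|\cdot\|$ in $\R^d$ and by $|\cdot|$ in $\R^n$.

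Write $[x]_\tau=(-\tau)\vee(x\wedge\tau)$, and let $\mathcal F$ be the class of functions
\begin{equation}\label{class}
f_{\theta,\tau,R}(y)=\frac{[\ip\theta y]_\tau}{R\vee\|y\|},\qquad\|\theta\|=1,\quad\tau>0,\quad R>0,
\end{equation}
on $\R^d$.
They are odd, continuous, and bounded by 1, and $-\mathcal F=\mathcal F$.
Fix two numbers $\gamma,\eta\in(0,1)$.
Given observations $X_1,\dots,X_n$, we call a pair $(\mu,h)\in\R^d\times\R^n$ {\em admissible} if
\begin{equation}\label{admissible}
|h|\le\frac\eta8\sqrt n,\qquad
\sup_{f\in\mathcal F}\ \sum_{i=1}^n(1-h_i)f(X_i-\mu)\le\frac{22}\gamma\sqrt n .
\end{equation}
This says that the sample looks symmetric about $\mu$ once the observations are given the weights $1-h_i$.
Measuring a reweighting by $|h|$ is familiar from Euclidean likelihood, see \cite{Owen}.

Let $\mathcal A$ be the set of admissible pairs, which is closed.
If it is nonempty and bounded, we define $T$ as the minimizer of
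\begin{equation}\label{estimator}
\Lambda(x)=\max_{(\mu,h)\in\mathcal A}\frac{\|x-\mu\|}{1+|h|},\quad x\in\R^d.
\end{equation}
Otherwise we put $T=X_1$.
The minimizer exists and is unique, because $\Lambda^2$ is strongly convex.
As (\ref{admissible}) defines a closed set of points $(X_1,\dots,X_n,\mu,h)$, each $\Lambda(x)$ is a Borel function of the data, and hence so is $T$.

Two auxiliary results are needed.
The first says that the true center requires only a small reweighting.
It is important that the tail of $|h|$ has the normal constant, up to the factor $1+\gamma$.
The proof uses Marton's transportation method \cite{Mart}; a closely related use of that method on the discrete cube is made by Augeri \cite{Auge}.

\begin{theorem}[Reweighting inequality]\label{th:reweight}
Let $Y_1,\dots,Y_n$ be independent symmetric random vectors in $\R^d$, and let $0<\gamma\le1$ and $t>0$.
With probability at least $1-e^{-t^2/2}$ there is an $h\in\R^n$ with
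\begin{equation}\label{reweight}
|h|\le(1+\gamma)t,\qquad\sup_{f\in\mathcal F}\ \sum_{i=1}^n(1-h_i)f(Y_i)\le\frac{22}\gamma\sqrt n .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:reweight}]
By symmetry and conditioning we may assume $Y_i=\sigma_iy_i$, with independent uniform signs $\sigma_i$ and fixed vectors satisfying $\|y_1\|\le\dots\le\|y_n\|$.
Consider the seminorm $D(z)=\sup_{f\in\mathcal F}\sum_iz_if(y_i)$ on $\R^n$.
We first show that a standard normal vector $g$ satisfies
\begin{equation}\label{width}
ED(g)\le4\sqrt n .
\end{equation}
Let $e_i=y_i/\|y_i\|$, with $e_i=0$ if $y_i=0$.
Then $f_{\theta,\tau,R}(y_i)=[p_i\ip\theta{e_i}]_{q_i}$, where
\[
p_i=1\wedge\frac{\|y_i\|}R,\qquad q_i=1\wedge\frac\tau{R\vee\|y_i\|}.
\]
We have $([x]_q-[x']_{q'})^2\le(x-x')^2+(q-q')^2$.
So the increments of the Gaussian process $\sum_ig_if_{\theta,\tau,R}(y_i)$ have variances no larger than those of $\sum_i(g_ip_i\ip\theta{e_i}+g_i'q_i)$, where $g'$ is an independent copy of $g$.
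By the Sudakov-Fernique inequality \cite{Vers}, the expected supremum of the first process is at most that of the second.
The sequences $(p_i)$ and $(q_i)$ take values in $[0,1]$, and are nondecreasing and nonincreasing, respectively.
Summation by parts thus gives
\[
ED(g)\le E\max_j\Big\|\sum_{i\ge j}g_ie_i\Big\|+E\max_j\Big|\sum_{i\le j}g_i'\Big| .
\]
By Doob's $L^2$ inequality both terms are at most $2\sqrt n$, which proves (\ref{width}).

Let $N$ be the set of sign vectors $\sigma$ for which there is no $z\in\R^n$ with $|z|\le(1+\gamma)t$ and $D(\sigma-z)\le22\sqrt n/\gamma$.
For $\sigma\notin N$ we obtain (\ref{reweight}) with $h_i=\sigma_iz_i$, because every $f$ is odd.
Suppose $P(\sigma\in N)>e^{-t^2/2}$.
Let $Q$ be the uniform distribution on $N$, and put $z_i=E_Q(\sigma_i\mid\sigma_1,\dots,\sigma_{i-1})$.
A sign with mean $a$ has relative entropy at least $a^2/2$ with respect to a uniform sign.
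Hence the chain rule for relative entropy yields
\begin{equation}\label{entropy}
E_Q|z|^2\le-2\log P(\sigma\in N)<t^2 .
\end{equation}
Under $Q$ and given $\sigma_1,\dots,\sigma_{i-1}$, the variable $\sigma_i-z_i$ has mean zero and lies in $[-2,2]$.
For convex $F$ the conditional expectation of $F(\sigma_i-z_i)$ is therefore at most
\[
\tfrac12\left(F(-2)+F(2)\right)\le EF(\sqrt{2\pi}\,g_i),
\]
where the last step is Jensen's inequality given the sign of $g_i$.
Taking $g$ independent of $\sigma$, we replace the coordinates of $\sigma-z$ by $\sqrt{2\pi}\,g_i$ in the order $i=n,\dots,1$, and obtain
\[
E_QD(\sigma-z)\le\sqrt{2\pi}\,ED(g)\le11\sqrt n .
\]
Together with (\ref{entropy}) this shows that some $\sigma\in N$ satisfies
\[
\frac{|z|}t+\gamma\,\frac{D(\sigma-z)}{11\sqrt n}\le1+\gamma .
\]
This contradicts the definition of $N$.
\end{proof}

The second result avoids Jung's factor.
If $\mu$ is nearly a Lipschitz function of $h$ on $\mathcal A$, then this function can be extended to the point $h=0$, which represents the unweighted sample, with almost the same Lipschitz constant.
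The first half of the proof follows the classical proof of Kirszbraun's extension theorem \cite{Kirs}.

\begin{theorem}[Extension inequality]\label{th:extension}
Let $\mathcal A\subset\R^d\times\R^n$ be nonempty and compact, and let $T$ minimize (\ref{estimator}).
Assume that for some $a,b\ge0$ any two points of $\mathcal A$ satisfy
\begin{equation}\label{Lipschitz}
\|\mu-\mu'\|\le a|h-h'|+b .
\end{equation}
Then for $0<\gamma\le1/2$ and all $(\mu,h)\in\mathcal A$ we have
\begin{equation}\label{extension}
\|T-\mu\|\le(1+2\gamma)\,a\,(1+|h|)+b/\gamma .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:extension}]
The pairs attaining the maximum $\Lambda(T)$ form a compact set.
The point $T$ lies in the convex hull of their first components, for otherwise a small step toward this hull would decrease $\Lambda$.
So there is a random pair $(\mu,h)$, taking finitely many values in this set, with $E\mu=T$.
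Let $(\mu',h')$ be an independent copy.
Since $E|h-h'|^2\le2E|h|^2$ and $E|h-h'|\le2E|h|$, we have
\[
\Lambda^2(T)\,E(1+|h|)^2=E\|\mu-T\|^2=\tfrac12E\|\mu-\mu'\|^2
\le\tfrac12E(a|h-h'|+b)^2\le E(a|h|+b)^2 .
\]
Let $l_0$ be the minimum of $1+|h|$ on $\mathcal A$, attained at $(\mu_0,h_0)$.
As $a|h|+b\le(a+b/l_0)(1+|h|)$ holds on $\mathcal A$, it follows that $\Lambda(T)\le a+b/l_0$.

Now take any $(\mu,h)\in\mathcal A$ and write $l=1+|h|$.
If $\gamma l\le l_0$, then $\|T-\mu\|\le\Lambda(T)\,l\le al+b/\gamma$.
If $\gamma l>l_0$, then
\[
\|T-\mu\|\le\|T-\mu_0\|+\|\mu_0-\mu\|\le(al_0+b)+a(l_0+l)+b\le(1+2\gamma)al+2b.\qedhere
\]
\end{proof}

We are now ready for the main result, of which (\ref{intro}) is the case $r=1$.

\begin{theorem}[Gau\ss\ inequality for $n$ observations in $\R^d$]\label{th:main}
For $r>0$ and $\varepsilon>0$ there are numbers $\gamma,\eta\in(0,1)$ and $C<\infty$, depending on $r$ and $\varepsilon$ only, such that the estimator $T$ defined by (\ref{admissible}) and (\ref{estimator}) has the following property.
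Let $n$ and $d$ be arbitrary, let $0<m\le M$, and let $X_i=\nu+Y_i$, where $Y_1,\dots,Y_n$ are independent symmetric random vectors in $\R^d$ with
\begin{equation}\label{moments}
\sup_{\|\theta\|=1}E|\ip\theta{Y_i}|^r\le m^r,\qquad E\|Y_i\|^r\le M^r,\qquad i=1,\dots,n.
\end{equation}
Then
\begin{equation}\label{main}
P\left(\sqrt n\,\|T-\nu\|>(1+\varepsilon)\,c_r\,m\,t+CM\right)\le e^{-t^2/2},\quad1\le t\le\sqrt n/C.
\end{equation}
If $(1+\varepsilon)c_r$ is replaced by a number smaller than $c_r$, then no choice of $C$ and of estimators makes (\ref{main}) true for all $n$.
This is so even if $d=1$, the errors have a common, known, symmetric unimodal distribution, and the estimator may depend on $t$.
\end{theorem}

\begin{remark}
Unimodality is not used for (\ref{main}), whereas the least favorable errors are unimodal.
So unimodality, which halves Markov's bound for one observation, does not improve the coefficient of $t$.
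\end{remark}

\begin{remark}
The term $CM$ cannot be omitted.
For standard normal errors the sample mean is minimax for these probabilities, and as $d\to\infty$ its error concentrates at $\sqrt{d/n}\sim M/\sqrt n$, while $m$ stays fixed.

A restriction $t=O(\sqrt n)$ is needed as well.
For instance, let $r=d=m=M=1$ and $v\ge1$, and take the extremal errors of (\ref{MG}), which are uniform on $(-2v,2v)$ with probability $1/v$ and zero otherwise.
The distributions of $X_i$ for $\nu=\pm v$ have mass $1/(2v)$ in common.
Hence for one of these two values any estimator errs by at least $v$ with probability at least $\frac12(2v)^{-n}$.
\end{remark}

\begin{remark}
The construction also gives a confidence ball.
For $1\le t\le\sqrt n/C$ let $\rho_t$ be the supremum of $\|T-\mu\|$ over the admissible pairs with $|h|\le(1+\gamma)(t+1)$.
By Theorem \ref{th:reweight}, the ball with center $T$ and radius $\rho_t$ covers $\nu$ with probability at least $1-e^{-t^2/2}$ for all independent symmetric errors, with or without moments.
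Under (\ref{moments}), the proof below shows that (\ref{main}) also holds with $\rho_t$ in place of $\|T-\nu\|$.
For the obstacles to such adaptive intervals without symmetry see \cite{Hamm}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}]
Since $T$ is translation equivariant, we may assume $\nu=0$.
Choose $0<\gamma\le1/40$ so small that $\beta=\sqrt{1-20\gamma}$ satisfies
\begin{equation}\label{gamma}
(1+\gamma)(1+2\gamma)/\beta\le1+\varepsilon .
\end{equation}
Note that $\beta^2\ge1/2$.
Our aim is to verify (\ref{Lipschitz}) with $a$ close to $c_rm/\sqrt n$.
We proceed in five steps.

\medskip\noindent{\bf A. A bounded version of $\psi_r$.}
Choose $K>0$ with $V(K)<0$ and $\pi^2/K^2\le\gamma/2$.
Let $\chi(x)$ be 1 for $|x|\le K$, be $\cos^2(\pi(|x|-K)/(2K))$ for $K\le|x|\le2K$, and be 0 otherwise.
Then $\chi'^2=(\pi/K)^2\chi(1-\chi)$.
By (\ref{Riccati}) the odd function $\psi=\chi\psi_r$ satisfies
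\[
2\psi'-\psi^2=\chi V+\chi(1-\chi)\psi_r^2+2\chi'\psi_r\ge\chi V-\frac{\pi^2}{K^2}\ge\left(V\vee V(2K)\right)-\frac\gamma2 .
\]
Choose $0<x_0<K$ with $V(0)-V(x_0)\le\gamma/2$, and put $H(x)=V((|x|\vee x_0)\wedge2K)-\gamma/2$.
This function is even, bounded, Lipschitz, and nonincreasing on $[0,\infty)$, and
\begin{equation}\label{H}
V-\gamma\le H\le2\psi'-\psi^2 .
\end{equation}
The derivative $\psi'$ is continuous with compact support, and it has bounded variation by (\ref{Riccati}).
With the finite signed measure $\omega=-d\psi'$ on $(0,\infty)$, Fubini's theorem gives
\begin{equation}\label{mixture}
\psi(x)=\int[x]_\tau\,d\omega(\tau),\quad x\in\R .
\end{equation}
Let $B\ge1$ be a common bound for $|\psi|$, $|\psi'|$, $|H|$, the Lipschitz constant of $H$, and the total variation of $\omega$.
We define
\begin{equation}\label{constants}
\eta=\frac\gamma{B^2},\qquad C_0=\frac{176B}\gamma,\qquad R_0=\left(\frac2\eta\right)^{1/r}M,\qquad
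s=c_rm+\frac{2C_0R_0}{\eta\sqrt n}.
\end{equation}
The numbers $\gamma$, $B$, $\eta$, and $C_0$ depend on $r$ and $\varepsilon$ only.
We shall take $C\ge8C_0/\eta^2$.
Then $1\le t\le\sqrt n/C$ implies
\begin{equation}\label{range}
\sqrt n\ge8C_0/\eta^2,\qquad(1+\gamma)(t+1)\le\eta\sqrt n/8 .
\end{equation}

\medskip\noindent{\bf B. An empirical moment condition.}
We claim that, with probability at least $1-2e^{-n\eta^2/2}$,
\begin{equation}\label{good}
\#\{i:\|Y_i\|>R_0\}\le\eta n,\qquad
\inf_{\|\theta\|=1,\ S\ge s}\ \frac1n\sum_{i=1}^nH\left(\frac{\ip\theta{Y_i}}S\right)\ge1-5\gamma .
\end{equation}
Markov's inequality gives $P(\|Y_i\|>R_0)\le\eta/2$.
So by Hoeffding's inequality the first statement fails with probability at most $e^{-n\eta^2/2}$.

For the second statement it suffices to consider $S=s$, by the monotonicity of $H$.
Put $\tilde Y_i=Y_i{\bf 1}_{[\|Y_i\|\le R_0]}$ and $H_i(\theta)=H(\ip\theta{\tilde Y_i}/s)$.
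As $H$ is maximal at 0, it follows from (\ref{H}), (\ref{moments}), and $s\ge c_rm$ that
\[
EH_i(\theta)\ge EV(\ip\theta{Y_i}/s)-\gamma\ge1-\gamma .
\]
Let $G=\sup_{\|\theta\|=1}n^{-1}\sum_i(EH_i(\theta)-H_i(\theta))$.
Symmetrization with independent signs $\sigma_i$ and the contraction principle, see \cite{Bouc}, give
\[
EG\le\frac{2B}{sn}\,E\Big\|\sum_i\sigma_i\tilde Y_i\Big\|\le\frac{2BR_0}{s\sqrt n}\le\gamma .
\]
Changing one observation changes $G$ by at most $2B/n$.
Hence the bounded differences inequality \cite{Bouc} yields $P(G>2\gamma)\le\exp(-n\gamma^2/(2B^2))\le e^{-n\eta^2/2}$.
If $G\le2\gamma$, the average of the $H_i(\theta)$ is at least $1-3\gamma$ for all $\theta$.
If the first statement of (\ref{good}) holds too, replacing $\tilde Y_i$ by $Y_i$ lowers this average by at most $2B\eta\le2\gamma$.
This proves the claim.

\medskip\noindent{\bf C. Comparison of two admissible pairs.}
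Assume (\ref{good}).
Let $S\ge s$, and let $(\mu,h)$ and $(\mu',h')$ be admissible with $\|\mu\|\vee\|\mu'\|\le\eta S$.
We claim that
\begin{equation}\label{pair}
\sqrt n\,\|\mu-\mu'\|\le\frac S\beta\,|h-h'|+C_0R,\qquad\text{where }R=R_0+\frac S\eta .
\end{equation}
We may assume $\delta=\|\mu-\mu'\|/S>0$.
Let $\theta$ be the unit vector in the direction of $\mu-\mu'$, and put
\[
f(y)=\frac R{R\vee\|y\|}\,\psi\left(\frac{\ip\theta y}S\right)=\frac RS\int f_{\theta,S\tau,R}(y)\,d\omega(\tau),
\]
where we have used (\ref{mixture}).
This function is bounded by $B$ and has Lipschitz constant at most $B/S+B/R\le2B/S$.
Write
\[
a_i=f(Y_i-\mu'),\qquad\Delta_i=f(Y_i-\mu')-f(Y_i-\mu),\qquad\alpha=\Big(\frac1n\sum_ia_i^2\Big)^{1/2},
\]
so that $|\Delta_i|\le2B\delta$.
We average the identity
\[
\Delta_i=(1-h_i')f(Y_i-\mu')-(1-h_i)f(Y_i-\mu)+(h_i'-h_i)a_i+h_i\Delta_i
\]
over $i$.
The first two terms are controlled by (\ref{admissible}), and the last two by the Cauchy-Schwarz inequality.
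Since $2B|h|/\sqrt n\le2\gamma$, we obtain
\begin{equation}\label{upper}
\frac1n\sum_i\Delta_i\le\frac{44BR}{\gamma S\sqrt n}+\frac{\alpha|h-h'|}{\sqrt n}+2\gamma\delta .
\end{equation}

To bound the same average from below, put $x_i=\ip\theta{Y_i}/S$.
If $\|Y_i\|\le R_0$, then $Y_i-\mu$ and $Y_i-\mu'$ have length at most $R$.
In that case $\Delta_i$ is the increment of $\psi$ over a subinterval of $[x_i-\eta,x_i+\eta]$ of length $\delta$, and $a_i$ is the value of $\psi$ at its right endpoint.
Thus $\Delta_i=\delta\psi'(z_i)$ for some $z_i$ with $|z_i-x_i|\le\eta$, and $a_i^2\le\psi^2(z_i)+4B^2\eta$.
By (\ref{H}),
\[
2\Delta_i/\delta-a_i^2\ge H(z_i)-4B^2\eta\ge H(x_i)-5\gamma .
\]
For the remaining indices, of which there are at most $\eta n$, we have
\[
2\Delta_i/\delta-a_i^2\ge-4B-B^2\ge H(x_i)-6B^2 .
\]
Averaging and using (\ref{good}) we arrive at
\begin{equation}\label{below}
\frac1n\sum_i\Delta_i\ge\frac\delta2\left(\alpha^2+1-16\gamma\right).
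\end{equation}
Together, (\ref{upper}) and (\ref{below}) give
\[
\frac{\sqrt n\,\delta}2\left(\alpha^2+\beta^2\right)\le\alpha|h-h'|+\frac{44BR}{\gamma S}.
\]
In view of $\alpha^2+\beta^2\ge2\alpha\beta$ and $\beta^2\ge1/2$ this implies (\ref{pair}).

\medskip\noindent{\bf D. Proof of the inequality.}
Apply Theorem \ref{th:reweight} with $t+1$ in place of $t$, and combine it with step {\bf B} and (\ref{range}).
Outside an event of probability at most
\[
e^{-(t+1)^2/2}+2e^{-n\eta^2/2}\le3e^{-(t+1)^2/2}\le e^{-t^2/2},
\]
the statements (\ref{good}) hold and there is an admissible pair $(0,h^*)$ with $|h^*|\le(1+\gamma)(t+1)$.
From now on we assume that this is the case.

First we show that every admissible pair $(\mu,h)$ has $\|\mu\|\le\eta s$.
Otherwise we may apply (\ref{pair}) to $(\mu,h)$ and $(0,h^*)$ with $S=\|\mu\|/\eta>s$.
By $|h-h^*|\le\eta\sqrt n/4$ and (\ref{range}) this gives
\[
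\|\mu\|\le\frac{\sqrt2}4\|\mu\|+\frac{C_0R_0}{\sqrt n}+\frac18\|\mu\|
\le\frac12\|\mu\|+\frac{C_0R_0}{\sqrt n}.
\]
Hence $\|\mu\|\le2C_0R_0/\sqrt n\le\eta s$, a contradiction.

Consequently $\mathcal A$ is nonempty and compact, and (\ref{pair}) holds with $S=s$ for any two of its points.
Theorem \ref{th:extension} now shows that every admissible pair with $|h|\le(1+\gamma)(t+1)$ satisfies
\begin{equation}\label{final}
\sqrt n\,\|T-\mu\|\le(1+2\gamma)\,\frac s\beta\,\bigl(1+(1+\gamma)(t+1)\bigr)+\frac{C_0}\gamma\left(R_0+\frac s\eta\right).
\end{equation}
By (\ref{constants}) and $t\le\sqrt n$ we have $st\le c_rmt+2C_0R_0/\eta$.
Moreover, $R_0/M$ and $s/M$ are bounded by numbers that depend on $r$ and $\varepsilon$ only.
In view of (\ref{gamma}), the right hand side of (\ref{final}) is therefore at most $(1+\varepsilon)c_rmt+CM$ if $C=C(r,\varepsilon)$ is large enough.
The choice $(\mu,h)=(0,h^*)$ proves (\ref{main}).

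\medskip\noindent{\bf E. Optimality of $c_r$.}
Suppose (\ref{main}) held for all $n$ with a number $c'<c_r$ in place of $(1+\varepsilon)c_r$.
Choose $0<\kappa<1$ with $c'<\kappa c_r$.
Take the errors of Theorem \ref{th:lower} with $M=m$, and let $t=n^{1/4}$.
For large $n$ this $t$ lies in the permitted range, and $c'mt+Cm<c_rm\kappa t$.
By (\ref{lower}) with $\kappa t$ in place of $t$, the probability in question is at least $\exp(-(1+o(1))\kappa^2t^2/2)$ for some $\nu$.
For large $n$ this exceeds $e^{-t^2/2}$, a contradiction.
\end{proof}

\end{document}
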